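\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\mathrm d}
\newcommand{\T}{\mathbb T^d}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\sP}{\mathscr P}
\newcommand{\sK}{\mathscr K}
\newcommand{\fF}{\mathfrak F}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Nash Equilibria and Social Optima along One Trajectory]{From Nash Equilibria to Social Optima along a Single Optimal Trajectory}
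\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One agent controls the drift of a Brownian motion on the torus. She minimizes a discounted cost in which the population of a mean field game is replaced by her own occupation measure. No consistency condition is imposed, and all non-anticipative controls are allowed. For a compact convex control set, a strongly convex control cost and a smooth additive coupling of any size, we show that the discount decides which population problem she solves. Under the weight $e^{-\sqrt t}$ and for monotone couplings, potential or not, her occupation measure converges almost surely to the ergodic Nash equilibrium, with mean-square error $O(1/t)$ in a negative Sobolev norm. Under the weight $t^{-\beta}$, $\beta>1$, and for potential couplings, monotone or not, it approaches the set of equilibria of the game in which each player pays the fraction $1/\beta$ of her externality. For potential couplings and the weight $1/t$, every control with bounded excess cost leads to the set of stationary social optima. For monotone couplings the $1/\beta$ law holds when $\beta$ is large, but for each $\beta>1$ there is a monotone coupling for which it fails.
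\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A Nash equilibrium of a mean field game \cite{LL,HMC} is a fixed point: each player optimizes against a population she cannot influence. A social optimum is a minimizer: the planner accounts for all of that influence. Suppose that the history of one path is used in place of the population. Which of the two problems does an agent solve when she interacts with her own past and simply minimizes her own cost?

The question arises from the work of H. Kouhkouh \cite{K}, which builds on K. Du, Y. Jiang and J. Li \cite{DJL}. It is shown in \cite{K} that the law of a controlled process can be replaced by the occupation measure
\[
\cE_t=\frac1t\int_0^t\delta_{Y_s}\,\dd s
\]
without changing the ergodic cost of a dissipative feedback. Games and control remain separate there. In particular, the \emph{One-Player Game} of \cite{K} still contains a frozen measure and a consistency condition.

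We remove the frozen measure, the consistency condition and the restriction to dissipative feedbacks. The agent minimizes
\[
\E\int_0^\infty w(t)\big[L(Y_t,\alpha_t)+F(Y_t,\cE_t)\big]\dd t,\qquad \dd Y_t=\alpha_t\,\dd t+\sqrt2\,\dd W_t\quad\text{on }\T .
\]
The control set is compact and convex, $L$ is strongly convex in the control, and $F$ is smooth. A unit of time spent at $x$ at date $t$ contributes $\delta_x/s$ to $\cE_s$ for every $s>t$. Its future effect, relative to its present cost, therefore has weight
\begin{equation}\label{lambdaw}
\lambda_w(t)=\frac1{w(t)}\int_t^\infty\frac{w(s)}s\,\dd s .
\end{equation}
Our results say that this number acts as a degree of altruism, with $0$ corresponding to Nash equilibrium and $1$ to the social optimum.

We first take $w(t)=e^{-\sqrt t}$, for which $\lambda_w(t)\to0$. If $F$ is Lasry--Lions monotone, the occupation measure of every optimal control converges almost surely to the ergodic Nash equilibrium. The measure, in a negative Sobolev norm, and the control both converge in mean square at the Monte Carlo rate (Theorem \ref{thm:nash}). Thus a monotone game is solved by a single optimal control problem even when it has no potential. The closest result we know is that of Bai, Lauri\`ere, Ren and Wang \cite{BLRW}. They prescribe a myopic rule, assume that the game is both monotone and potential, and reach a neighborhood of the equilibrium.

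We then take $w(t)=t^{-\beta}$ for $t\ge1$, with $\beta>1$, so that $\lambda_w=1/\beta$. For every potential coupling, without convexity, the optimal occupation measure approaches the set of equilibria in which players pay the fraction $1/\beta$ of their externality. Its limit points are within $O(\beta-1)$ of the globally optimal stationary social cost (Theorem \ref{thm:potential}). At $\beta=1$, bounded excess cost forces exact social optimality (Theorem \ref{thm:social}). For monotone couplings the $1/\beta$ law holds for large $\beta$ (Theorem \ref{thm:largebeta}), and the threshold necessarily depends on the data (Proposition \ref{prop:example}).

The interaction need not be small. On the other hand, our noise is non-degenerate and the interaction enters only through the cost, whereas \cite{K} allows degenerate, measure-dependent dynamics on $\mathbb R^d$.

\textbf{Section \ref{sec:frozen}} introduces the population problems and an averaging estimate. \textbf{Section \ref{sec:control}} shows that optimal controls are approximate ergodic best responses. \textbf{Section \ref{sec:nash}} treats Nash equilibria, \textbf{Section \ref{sec:power}} power weights, and \textbf{Section \ref{sec:social}} the social optimum. \textbf{Appendix \ref{app}} proves three standard lemmas.

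\section{Ergodic Best Responses and Occupation Measures}\label{sec:frozen}

Let $\sP$ be the set of probability measures on $\T=\mathbb R^d/\mathbb Z^d$, and fix $\sigma>d/2$. For a signed measure $\xi$, we write $\la g,\xi\ra=\int g\,\dd\xi$. Its total variation norm is $|\xi|$ and its $H^{-\sigma}$ norm is $\|\xi\|$. Thus
\[
\|\xi\|^2=\sum_i\omega_i\la\phi_i,\xi\ra^2,\qquad \sum_i\omega_i<\infty,
\]
where $(\phi_i)$ is the real trigonometric basis. This norm metrizes weak convergence on $\sP$, and distances to sets refer to it. The norm of $H^\sigma$ is $\|\cdot\|_\sigma$. We have $\|\xi\|\le C|\xi|$ and $\|g\|_\infty\le C\|g\|_\sigma$.

The following assumptions are in force throughout.

\smallskip
\noindent\textbf{Assumptions (A).} The set $A\subset\mathbb R^d$ is nonempty, compact and convex. The function $L:\T\times A\to\mathbb R$ is continuous, and $a\mapsto L(x,a)-\frac\kappa2|a|^2$ is convex for some $\kappa>0$ and all $x$. The coupling $m\mapsto F(m)=F(\cdot,m)$ maps a neighborhood of $\sP$ in $H^{-\sigma}$ into $H^\sigma$ and has a Lipschitz derivative $DF$.
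\smallskip

For example, $F(x,m)=\int k(x,y)\,m(\dd y)$ is allowed for any smooth kernel $k$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d,\sigma,A,L,F$.

The coupling is \emph{monotone} if $\la F(m)-F(m'),m-m'\ra\ge0$ on $\sP$. It is \emph{potential} if there is $\Phi:\sP\to\mathbb R$ such that
\[
\Phi(m')-\Phi(m)=\int_0^1\la F(m+r(m'-m)),m'-m\ra\,\dd r .
\]
In the potential case, Schwarz's theorem on triangles of $\sP$ gives
\begin{equation}\label{symmetry}
\la DF(m)\xi,\xi'\ra=\la DF(m)\xi',\xi\ra\qquad\text{for }m\in\sP,\ \xi,\xi'\in\sP-\sP .
\end{equation}

Let $Y$ be the canonical process on $C([0,\infty);\T)$, with natural filtration $(\fF_t)$. A \emph{control} is a progressively measurable $A$-valued process $\alpha$. Given $Y_0=z$, Girsanov's theorem yields a unique law under which
\begin{equation}\label{sde}
\dd Y_t=\alpha_t\,\dd t+\sqrt2\,\dd W_t
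\end{equation}
for a Brownian motion $W$. A \emph{feedback} is a continuous map $a:\T\to A$, used as $\alpha_t=a(Y_t)$.

\subsection{The frozen problem}

The next two lemmas are classical. Their proofs are in Appendix \ref{app}.

\begin{lemma}\label{lem:mixing}
There is $\theta<1$ such that any two solutions of \eqref{sde}, with arbitrary controls and starting points, satisfy
\begin{equation}\label{doeblin}
|\E\psi(Y_1)-\E\psi(Y_1')|\le\theta\osc\psi
\end{equation}
for all bounded Borel $\psi$. Each feedback $a$ has a unique invariant law $\mu^a$, approached in total variation at a uniform exponential rate. For $\phi\in C(\T)$, the equation
\[
\Delta\chi+a\cdot\nabla\chi=\la\phi,\mu^a\ra-\phi
\]
has a unique mean-zero solution $\chi^{a,\phi}\in\bigcap_{q<\infty}W^{2,q}$. Moreover, $\|\chi^{a,\phi}\|_{C^1}\le C\|\phi\|_\infty$ and
\[
|\mu^a-\mu^{a'}|\le C\|a-a'\|_\infty,\qquad \|\chi^{a,\phi}-\chi^{a',\phi}\|_{C^1}\le C\|a-a'\|_\infty\|\phi\|_\infty .
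\]
\end{lemma}

Set $h(x,p)=\min_{a\in A}\{a\cdot p+L(x,a)\}$. The minimizer is $\nabla_ph(x,p)$, which is continuous and is $1/\kappa$-Lipschitz in $p$.

\begin{lemma}\label{lem:ergodic}
For $g\in C(\T)$ there are a unique number $\Lambda(g)$ and a unique mean-zero function $u_g\in\bigcap_{q<\infty}W^{2,q}$ with
\[
\Delta u_g+h(x,\nabla u_g)+g=\Lambda(g).
\]
Put $a_g=\nabla_ph(\cdot,\nabla u_g)$ and $\pi_g=\mu^{a_g}$. Then
\[
|\Lambda(g)-\Lambda(g')|+\|u_g-u_{g'}\|_{C^1}+\|a_g-a_{g'}\|_\infty+|\pi_g-\pi_{g'}|\le C\|g-g'\|_\infty .
\]
\end{lemma}

Define the regret
\[
R_g(x,a)=a\cdot\nabla u_g(x)+L(x,a)-h(x,\nabla u_g(x))\ge\tfrac\kappa2|a-a_g(x)|^2 .
\]
It\^o's formula for $W^{2,q}$ functions gives, for every control,
\begin{equation}\label{verification}
[L(Y_t,\alpha_t)+g(Y_t)]\dd t=[\Lambda(g)+R_g(Y_t,\alpha_t)]\dd t-\dd u_g(Y_t)+\sqrt2\,\nabla u_g(Y_t)\cdot\dd W_t .
\end{equation}
In particular,
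\begin{equation}\label{Lambda}
\Lambda(g)=\min_a\la L(\cdot,a)+g,\mu^a\ra,
\end{equation}
where the minimum is over feedbacks and is attained at $a_g$. So $a_g$ is the ergodic best response to the cost $g$.

We measure the distance from a best response by convex duality. Set
\[
I(m)=\sup_{g\in C(\T)}\{\Lambda(g)-\la g,m\ra\},\qquad \Gamma(m,g)=I(m)+\la g,m\ra-\Lambda(g)\ge0 .
\]
The function $I$ is convex, lower semicontinuous and at least $\Lambda(0)$. By \eqref{Lambda}, $I(\mu^a)\le\la L(\cdot,a),\mu^a\ra$, with equality for $a=a_g$, and $\Gamma(\pi_g,g)=0$. Hence every $\pi_g$ belongs to the compact convex set $\sK=\{I\le\max L\}$, on which $I$ is bounded.

\begin{lemma}\label{lem:gap}
For $g,g',\phi\in C(\T)$, $m,\nu\in\sP$ with $I(m),I(\nu)<\infty$, and $\tau\in[0,1]$,
\begin{gather}
0\le\Lambda(g)+\la\phi,\pi_g\ra-\Lambda(g+\phi)\le C\|\phi\|_\infty^2,\label{smooth}\\
\Gamma(m,g)\ge c|m-\pi_g|^2,\qquad \Gamma(\pi_{g'},g)\le C\|g-g'\|_\infty^2,\label{gap}\\
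I(m+\tau(\nu-m))\le(1-\tau)I(m)+\tau I(\nu)-c\tau(1-\tau)|\nu-m|^2,\label{strong}\\
I(m+\tau(\pi_g-m))\le I(m)-\tau\la g,\pi_g-m\ra-\tau\Gamma(m,g).\label{descent}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{Lambda}, $\la\phi,\pi_{g+\phi}\ra\le\Lambda(g+\phi)-\Lambda(g)\le\la\phi,\pi_g\ra$. With Lemma \ref{lem:ergodic}, this proves \eqref{smooth}. Consequently,
\[
\Gamma(m,g)=\sup_\phi\{\Lambda(g+\phi)-\Lambda(g)-\la\phi,m\ra\}\ge\sup_\phi\{\la\phi,\pi_g-m\ra-C\|\phi\|_\infty^2\}=c|m-\pi_g|^2 .
\]
Also $\Gamma(\pi_{g'},g)=\Lambda(g')+\la g-g',\pi_{g'}\ra-\Lambda(g)$, so \eqref{gap} follows. For every $g$ we deduce
\[
(1-\tau)\Gamma(m,g)+\tau\Gamma(\nu,g)\ge c(1-\tau)|m-\pi_g|^2+c\tau|\nu-\pi_g|^2\ge c\tau(1-\tau)|\nu-m|^2 .
\]
The infimum over $g$ gives \eqref{strong}. Finally, \eqref{descent} follows from convexity and $I(\pi_g)=\Lambda(g)-\la g,\pi_g\ra$.
\end{proof}

\subsection{The population problems}

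Define the adjoint by $\la DF(m)^*\nu,\xi\ra=\la DF(m)\xi,\nu\ra$. The function $DF(m)^*m\in H^\sigma$ is the \emph{externality}. Its value at $y$ is the marginal cost that a player located at $y$ imposes on the population $m$.

\begin{definition}[$\lambda$-equilibrium]
For $\lambda\in[0,1]$, let $F_\lambda(m)=F(m)+\lambda DF(m)^*m$. The set of $\lambda$-equilibria is
\[
\cM_\lambda=\{m\in\sP:\ m=\pi_{F_\lambda(m)}\}.
\]
\end{definition}

This set is compact, and it is nonempty by Schauder's theorem. The elements of $\cM_0$ are the Nash equilibria of the ergodic mean field game \cite{LL}. For general $\lambda$ we obtain a stationary version of the $\lambda$-interpolated games of Carmona, Dayan{\i}kl{\i}, Delarue and Lauri\`ere \cite{CDDL}.

The \emph{social cost} is
\[
S=I+\bar F,\qquad \bar F(m)=\la F(m),m\ra .
\]
It attains its minimum on $\sP$. The derivative of $\bar F$ is $F_1$. Applying \eqref{descent} at a minimizer $m$, with $g=F_1(m)$ and $\tau\downarrow0$, gives $\Gamma(m,g)=0$. So $m\in\cM_1$, and
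\[
\min S=\min_a\la L(\cdot,a)+F(\mu^a),\mu^a\ra .
\]
This is the value of ergodic Mean-Field Control over stationary feedbacks. We call the minimizers of $S$ \emph{stationary social optima}. For nonconvex costs, time-dependent population controls can do better \cite{M}.

\subsection{An averaging estimate}

We compare $\cE_t$ with an average of best responses through the Poisson equation, as is customary for self-interacting diffusions \cite{BLR}.

\begin{lemma}\label{lem:averaging}
Let $\alpha$ be a control, let $1=t_1<t_2<\cdots\to\infty$, and let $g_k$ be $\fF_{t_k}$-measurable with values in $C(\T)$. Put $b_k=\int_{t_k}^{t_{k+1}}|\alpha_t-a_{g_k}(Y_t)|\dd t$. There is an $H^{-\sigma}$-valued martingale $N$, with $\E\|N_t\|^2\le Ct$ and $N_t/t\to0$ almost surely, such that for $j<n$
\[
\Big\|t_n\cE_{t_n}-t_j\cE_{t_j}-\sum_{k=j}^{n-1}(t_{k+1}-t_k)\pi_{g_k}\Big\|\le\|N_{t_n}-N_{t_j}\|+C+C\sum_{k=j}^{n-1}\big(b_k+\|g_{k+1}-g_k\|_\infty\big).
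\]
\end{lemma}

\begin{proof}
Fix a basis function $\phi_i$ and let $\chi_k=\chi^{a_{g_k},\phi_i}$. On $[t_k,t_{k+1}]$,
\[
[\phi_i(Y_t)-\la\phi_i,\pi_{g_k}\ra]\dd t=-\dd\chi_k(Y_t)+(\alpha_t-a_{g_k}(Y_t))\cdot\nabla\chi_k(Y_t)\dd t+\sqrt2\,\nabla\chi_k(Y_t)\cdot\dd W_t .
\]
Integrate and sum over $k$. By Lemmas \ref{lem:mixing} and \ref{lem:ergodic}, the boundary terms contribute at most $C+C\sum\|g_{k+1}-g_k\|_\infty$ and the drift terms at most $C\sum b_k$, uniformly in $i$. The stochastic integrals define the coordinates $\la\phi_i,N_t\ra$. Since $\sum\omega_i<\infty$, the inequality and the moment bound follow. Doob's inequality on dyadic intervals and the Borel--Cantelli lemma give $N_t/t\to0$.
\end{proof}

We shall also use two elementary facts. First, for a sequence $x_k\ge0$,
\begin{equation}\label{barbalat}
|x_{k+1}-x_k|\le C/k\quad\text{and}\quad\sum_kx_k/k<\infty\qquad\Longrightarrow\qquad x_k\to0 .
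\end{equation}
Second, for uniformly bounded $\fF_\infty$-measurable variables $Z_k$,
\begin{equation}\label{hunt}
\limsup_k\E[Z_k\mid\fF_{t_k}]\le\limsup_kZ_k\qquad\text{almost surely.}
\end{equation}
This is Hunt's lemma. To prove it, bound $Z_k$ by $\sup_{i\ge j}Z_i$, apply martingale convergence, and let $j\to\infty$.

\section{Discounted Path-Dependent Control}\label{sec:control}

Control problems involving the occupation measure are studied by viscosity methods in \cite{STZ}. Decisions whose payoffs depend on the frequency of one's own past choices go back at least to \cite{HLPV}, which contrasts myopic choice with full optimization; see also \cite{AKL}. The problem below is a discounted version of the Path-Dependent Control problem of \cite{K}, posed over all controls.

\begin{definition}[Discounted Path-Dependent Control]
A \emph{weight} is a continuous, positive, nonincreasing, integrable function $w$ on $[0,\infty)$. Given $Y_0=z$, a control is \emph{optimal for $w$} if it minimizes
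\[
\E\int_0^\infty w(t)\big[L(Y_t,\alpha_t)+F(Y_t,\cE_t)\big]\dd t .
\]
\end{definition}

The weight depends on calendar time, so the problem is time-consistent. For $t>0$, let $V(t,x,\mu)$ be the infimum of the expected cost over $[t,\infty)$ when
\[
Y_t=x,\qquad \cE_s=\frac1s\Big(t\mu+\int_t^s\delta_{Y_r}\dd r\Big).
\]

\begin{lemma}\label{lem:dpp}
Every weight admits an optimal control. The function $V(t,\cdot,\cdot)$ is continuous, and for $t<t'$
\begin{equation}\label{dpp}
V(t,x,\mu)=\inf_\alpha\E\Big[\int_t^{t'}w(s)[L(Y_s,\alpha_s)+F(Y_s,\cE_s)]\dd s+V(t',Y_{t'},\cE_{t'})\Big].
\end{equation}
If $\alpha$ is optimal, then for each $t>0$ its continuation given $\fF_t$ is almost surely optimal for $V(t,Y_t,\cE_t)$ and attains the infimum in \eqref{dpp}.
\end{lemma}

The proof is in Appendix \ref{app}. For a fixed control, replacing $\mu$ by $\mu'$ leaves the law of $Y$ unchanged and adds $t(\mu'-\mu)/s$ to $\cE_s$. Therefore, with $\lambda_w$ as in \eqref{lambdaw},
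\begin{equation}\label{sensitivity}
|V(t,x,\mu')-V(t,x,\mu)|\le Cw(t)\lambda_w(t)\,t\|\mu'-\mu\| .
\end{equation}

\subsection{Comparison with the myopic response}

Two effects separate the optimal control from the best response to $F(\cE_t)$. The agent influences her future occupation measure, and she is impatient. Both are measured by
\[
\eps_n=\sup_{k\in\mathbb N,\,k\ge n}\Big\{\lambda_w(k)+1-\frac{w(k+1)}{w(k)}+\frac1k\Big\},\qquad \eps_\infty=\lim_n\eps_n .
\]

\begin{proposition}\label{prop:myopic}
For every weight $w$, integer $n\ge1$ and $\mu\in\sP$,
\begin{equation}\label{osc}
\osc\big(V(n,\cdot,\mu)-w(n)u_{F(\mu)}\big)\le Cw(n)\eps_n .
\end{equation}
Every optimal control satisfies
\begin{equation}\label{myopic}
\E\Big[\int_n^{n+1}|\alpha_t-a_{F(\cE_n)}(Y_t)|^2\dd t\,\Big|\,\fF_n\Big]\le C\eps_n^2 .
\end{equation}
The constants do not depend on $w$.
\end{proposition}

\begin{proof}
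\textit{\textbf{Step 1} (The value function).} Fix $\mu$, and put $g=F(\mu)$ and $\psi_n=V(n,\cdot,\mu)-w(n)u_g$. Multiply \eqref{verification} by $w$, integrate by parts, and insert the result in \eqref{dpp}. This gives
\begin{equation}\label{psi}
\psi_n(x)=\Lambda(g)\int_n^{n+1}\!w\,\dd t+\inf_\alpha\E\Big[\int_n^{n+1}\!w(t)R_g(Y_t,\alpha_t)\dd t+\psi_{n+1}(Y_{n+1})+\Xi\Big],
\end{equation}
where
\begin{multline*}
\Xi=\int_n^{n+1}w(t)[F(Y_t,\cE_t)-F(Y_t,\mu)]\dd t+\int_n^{n+1}u_g(Y_t)\,\dd w(t)\\
+V(n+1,Y_{n+1},\cE_{n+1})-V(n+1,Y_{n+1},\mu).
\end{multline*}
The variable $\Xi$ depends on the path alone. Since $\|\cE_t-\mu\|\le C/n$ on $[n,n+1]$, estimate \eqref{sensitivity} gives $|\Xi|\le Cw(n)\eps_n$.

Bound $\psi_n(x)$ from above by using the feedback $a_g$, whose regret is zero. Bound $\psi_n(x')$ from below by dropping $R_g\ge0$. By \eqref{doeblin},
\[
\osc\psi_n\le\theta\osc\psi_{n+1}+Cw(n)\eps_n .
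\]
The functions $\psi_n$ are uniformly bounded and $w(n)\eps_n$ is nonincreasing. Iteration proves \eqref{osc}.

\smallskip
\noindent\textit{\textbf{Step 2} (The control).} Since $A$ is bounded, we may assume $\eps_n\le1/2$, so that $w(n+1)\ge w(n)/2$. Condition on $\fF_n$, take $(x,\mu)=(Y_n,\cE_n)$, and let $D$ be the left side of \eqref{myopic}. The optimal control attains the infimum in \eqref{psi}. Comparing it with $a_g$ yields
\[
\tfrac\kappa4w(n)D\le(\E^{a_g}-\E^\alpha)\big[\psi_{n+1}(Y_{n+1})+\Xi\big].
\]
The path functional in brackets has oscillation at most $Cw(n)\eps_n$. On $[n,n+1]$, the relative entropy of the law under $\alpha$ with respect to the law under $a_g$ is $D/4$. Pinsker's inequality gives $D\le C\eps_n\sqrt D$, which is \eqref{myopic}.
\end{proof}

\subsection{An averaged maximum principle for power weights}\label{subsec:power}

In this subsection $w(t)=\min(1,t^{-\beta})$ with $\beta>1$, $\lambda=1/\beta$, and $\alpha$ is optimal. Constants may depend on $\beta$. The influence on the future no longer vanishes, so we must identify it. For $\gamma>0$, define the forward average
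\[
\cA_\gamma[\xi](t)=\gamma t^\gamma\int_t^\infty s^{-\gamma-1}\xi_s\,\dd s=\gamma\int_1^\infty r^{-\gamma-1}\xi_{rt}\,\dd r .
\]
The realized marginal future cost of occupation is
\[
Q_t=\lambda\,\cA_\beta\big[DF(\cE)^*\delta_Y\big](t)\in H^\sigma,\qquad t\ge1 .
\]
It is bounded, and
\begin{equation}\label{Qdot}
t\dot Q_t=\beta Q_t-DF(\cE_t)^*\delta_{Y_t},\qquad\text{so that}\qquad\|\dot Q_t\|_\sigma\le C/t .
\end{equation}
Let $t_k=k^2$, write $\E_k=\E[\,\cdot\mid\fF_{t_k}]$, and set
\[
p_k=\E_kQ_{t_k},\qquad g_k=F(\cE_{t_k})+p_k .
\]
Let $\nu_t=\pi_{g_k}$ on $[t_k,t_{k+1})$ and $\nu_t=\pi_0$ on $[0,1)$. Put $\bar\nu_t=\frac1t\int_0^t\nu_s\dd s$ and $m_k=\bar\nu_{t_k}$. Then $m_k\in\sK$, and
\begin{equation}\label{shadow}
m_{k+1}=m_k+\tau_k(\pi_{g_k}-m_k),\qquad\tau_k=\frac{2k+1}{(k+1)^2}.
\end{equation}

\begin{proposition}\label{prop:maximum}
We have $\E\|\cE_{t_k}-m_k\|\le Ck^{-1/5}$, and $\|\cE_t-\bar\nu_t\|\to0$ almost surely.
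\end{proposition}

\begin{proof}
\textit{\textbf{Step 1} (Variation of $p_k$).} By \eqref{Qdot}, $\|\E_kp_{k+1}-p_k\|_\sigma\le C/k$. Since $p_k$ is bounded, expanding the square gives
\[
\E\|p_{k+1}-p_k\|_\sigma^2\le\E\|p_{k+1}\|_\sigma^2-\E\|p_k\|_\sigma^2+C/k .
\]
Hence, for $n\ge2$,
\begin{equation}\label{variation}
\sum_{k<n}\E\|p_{k+1}-p_k\|_\sigma^2\le C\log n .
\end{equation}

\noindent\textit{\textbf{Step 2} (A one-sided expansion).} Let $t=t_{k+1}$ and $\mu'\in\sP$, and put $\zeta=t(\mu'-\cE_t)$. Use the continuation of $\alpha$ from the state $(t,Y_t,\mu')$. The occupation measure at time $s$ becomes $\cE_s+\zeta/s$, and
\[
F(Y_s,\cE_s+\zeta/s)\le F(Y_s,\cE_s)+\frac1s\la DF(\cE_s)^*\delta_{Y_s},\zeta\ra+\frac{C\|\zeta\|^2}{s^2}.
\]
Integrate against $w$ and use Lemma \ref{lem:dpp}. Since $\eps_n\le3$, estimate \eqref{osc} lets us also change the position at cost $Cw(t)$. Almost surely, for all $(x',\mu')$,
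\begin{equation}\label{superdiff}
V(t,x',\mu')\le V(t,Y_t,\cE_t)+w(t)\Big[\la p_{k+1},\zeta\ra+C+\frac{C\|\zeta\|^2}t\Big].
\end{equation}

\noindent\textit{\textbf{Step 3} (Regret on a block).} Given $\fF_{t_k}$, let $\widetilde Y$ be an independent diffusion on $[t_k,t_{k+1}]$, starting from $Y_{t_k}$ and using the feedback $a_{g_k}$. Compare the two controls in \eqref{dpp}. Apply \eqref{superdiff} to the final state of the competitor, for which
\[
\zeta=\int_{t_k}^{t_{k+1}}(\delta_{\widetilde Y_t}-\delta_{Y_t})\dd t,\qquad\|\zeta\|\le Ck .
\]
The block has length $2k+1$. On it, $w(t)/w(t_{k+1})=1+O(1/k)$, and both occupation measures stay within $O(1/k)$ of $\cE_{t_k}$. Dividing by $w(t_{k+1})$, we obtain
\begin{multline*}
\E_k\int_{t_k}^{t_{k+1}}[L(Y_t,\alpha_t)+g_k(Y_t)]\dd t\\
\le\E_k\int_{t_k}^{t_{k+1}}[L(\widetilde Y_t,a_{g_k}(\widetilde Y_t))+g_k(\widetilde Y_t)]\dd t+C+Ck\,\E_k\|p_{k+1}-p_k\|_\sigma .
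\end{multline*}
Apply \eqref{verification} with $g=g_k$ on both sides. It follows that
\[
\E\int_{t_k}^{t_{k+1}}|\alpha_t-a_{g_k}(Y_t)|^2\dd t\le C+Ck\,\E\|p_{k+1}-p_k\|_\sigma .
\]

\noindent\textit{\textbf{Step 4} (Averaging).} By \eqref{variation}, the sum of these bounds over $k<n$ is at most $Cn^{3/2}(\log n)^{1/2}$. Cauchy--Schwarz on $[1,n^2]$ gives $\sum_{k<n}\E b_k\le Cn^{7/4}(\log n)^{1/4}$. The remaining terms in Lemma \ref{lem:averaging} have expectation $O(n)$. Division by $t_n=n^2$ proves the first claim.

Now \eqref{barbalat} applies almost surely to $x_k=\|\cE_{t_k}-m_k\|$. Both $\cE$ and $\bar\nu$ move by $O(1/k)$ on the $k$th block, which proves the second claim.
\end{proof}

\section{Ergodic Nash Equilibria as Limits of Optimal Trajectories}\label{sec:nash}

Fictitious play converges in potential mean field games \cite{CH} and, in continuous time, in monotone ones \cite{Pe}. These schemes update the belief with the full law of a best response. The self-fictitious-play of \cite{BLRW} uses a single path with exponentially fading memory. For convex cylindrical potentials, its long-run error is of the order of the square root of the update rate.

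The use of the best-response gap as a Lyapunov function for monotone games is known from \cite{HS,Pe}. We need a perturbed version with an additional dissipation term.

\begin{lemma}\label{lem:lyapunov}
Let $G:\sP\to C(\T)$ be monotone, with $\|G(m)-G(m')\|_\infty\le C_G|m-m'|$, and let $m^*=\pi_{G(m^*)}$. Write $\Gamma_G(m)=\Gamma(m,G(m))$. Then, for $m\in\sK$,
\begin{equation}\label{errorbound}
|m-m^*|^2\le C|m-\pi_{G(m)}|^2\le C'\,\Gamma_G(m).
\end{equation}
In particular, $m^*$ is the only fixed point. Moreover, there is $\tau_*>0$ such that, for $0<\tau\le\tau_*$, $e\in C(\T)$ and $m'=m+\tau(\pi_{G(m)+e}-m)$,
\begin{equation}\label{lyapunov}
\Gamma_G(m')\le(1-\tau)\Gamma_G(m)-c\tau|m-m^*|^2+C\tau\|e\|_\infty^2 .
\end{equation}
The constants depend on $G$ only through $C_G$.
\end{lemma}

\begin{proof}
Put $g=G(m)$, $g^*=G(m^*)$ and $\pi=\pi_g$. By \eqref{gap} and monotonicity,
\[
c|\pi-m^*|^2\le\Gamma(\pi,g^*)+\Gamma(m^*,g)=\la g^*-g,\pi-m^*\ra\le\la g^*-g,\pi-m\ra\le C_G|m-m^*||\pi-m| .
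\]
The triangle and Young inequalities, followed by \eqref{gap}, give \eqref{errorbound}.

Next put $\nu=\pi_{g+e}$, $\xi=\nu-m$ and $\phi=G(m')-g$. We have $\|\phi\|_\infty\le C\tau|\xi|$, and $\la\phi,\xi\ra\ge0$ by monotonicity. Since $m'-\pi=(\nu-\pi)-(1-\tau)\xi$, estimate \eqref{smooth} yields
\[
\Gamma_G(m')\le\Gamma(m',g)+\la\phi,m'-\pi\ra+C\|\phi\|_\infty^2\le\Gamma(m',g)+C\tau|\xi|\|e\|_\infty+C\tau^2|\xi|^2 .
\]
By \eqref{strong} and \eqref{gap},
\[
\Gamma(m',g)\le(1-\tau)\Gamma_G(m)+C\tau\|e\|_\infty^2-c\tau(1-\tau)|\xi|^2 .
\]
For small $\tau$, Young's inequality gives \eqref{lyapunov} with $|\xi|$ in place of $|m-m^*|$. Finally, $|m-m^*|\le C(|\xi|+\|e\|_\infty)$ by \eqref{errorbound}.
\end{proof}

We can now prove the first main result. For $w(t)=e^{-\sqrt t}$ we have $\lambda_w(t)\le2(\sqrt t+1)/t$ and $1-w(k+1)/w(k)\le1/(2\sqrt k)$. Hence $\eps_n=O(n^{-1/2})$ for this weight.

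\begin{theorem}[Nash equilibrium from one optimal trajectory]\label{thm:nash}
Let Assumptions (A) hold, and let $\alpha$ be optimal for a weight $w$.
\begin{enumerate}
\item If $F$ is monotone, then $\cM_0=\{m^*\}$ and, with $C$ independent of $w$,
\[
\limsup_{t\to\infty}\|\cE_t-m^*\|\le C\eps_\infty\qquad\text{almost surely.}
\]
\item If $F$ is monotone and $\eps_n=O(n^{-1/2})$, as for $w(t)=e^{-\sqrt t}$, then $\cE_t\to m^*$ almost surely, and for $t\ge1$
\[
\E\|\cE_t-m^*\|^2+\E\int_t^{t+1}|\alpha_s-a_{F(m^*)}(Y_s)|^2\dd s\le\frac{C_w}t .
\]
\item If $F$ is potential and $\eps_n=O(n^{-1/2})$, then $\dist(\cE_t,\cM_0)\to0$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to consider integer times. In (2) and (3), constants may depend on $w$.

\smallskip
\noindent\textit{\textbf{Step 1} (An auxiliary sequence).} Fix an integer $j\ge1$ and $m_j\in\sK$. For $k\ge j$, define
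\[
m_{k+1}=m_k+\frac1{k+1}\big(\pi_{F(\cE_k)}-m_k\big),\qquad\eta_k=\|\cE_k-m_k\| .
\]
Lemma \ref{lem:averaging}, with $t_k=k$ and $g_k=F(\cE_k)$, gives
\[
n\eta_n\le j\eta_j+\|N_n-N_j\|+C(1+\log n)+C\sum_{k=j}^{n-1}b_k .
\]
The $b_k$ are bounded and $\fF_{k+1}$-measurable, and $\E[b_k^2\mid\fF_k]\le C\eps_k^2$ by \eqref{myopic}. The strong law for bounded martingale differences implies
\begin{equation}\label{etaas}
\limsup_n\eta_n\le C\eps_\infty\qquad\text{almost surely.}
\end{equation}
If $\eps_n=O(n^{-1/2})$, Minkowski's inequality gives, with $C$ independent of $j$,
\begin{equation}\label{etaL2}
\E\eta_n^2\le2(j/n)^2\,\E\eta_j^2+C/n .
\end{equation}

\noindent\textit{\textbf{Step 2} (Proof of (1)).} Use Lemma \ref{lem:lyapunov} with $G=F$. Take $j\ge j_0:=\lceil1/\tau_*\rceil$ and $m_j=m^*$. With $e=F(\cE_k)-F(m_k)$, we get
\[
(k+1)\Gamma_F(m_{k+1})\le k\Gamma_F(m_k)-c|m_k-m^*|^2+C\eta_k^2 .
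\]
Since $\Gamma_F(m_j)=0$, summation and \eqref{errorbound} give
\begin{equation}\label{energy}
n|m_n-m^*|^2+\sum_{k=j}^{n-1}|m_k-m^*|^2\le C\sum_{k=j}^{n-1}\eta_k^2 .
\end{equation}
Together with \eqref{etaas}, this proves (1).

\smallskip
\noindent\textit{\textbf{Step 3} (Proof of (2)).} Put $y_k=k\,\E\|\cE_k-m^*\|^2$. From \eqref{etaL2} and \eqref{energy}, there is $C_0\ge1$ such that, for all $n\ge j\ge j_0$,
\begin{equation}\label{datko}
y_n+\sum_{k=j}^{n-1}\frac{y_k}k\le C_0\big(y_j+1+\log(n/j)\big).
\end{equation}
We remove the logarithm by an argument in the style of Datko \cite{Da}. Choose an integer $M$ with $\ell:=\log M\ge2C_0^2$. For $j\le k<Mj$, inequality \eqref{datko} gives $y_{Mj}\le C_0(y_k+1+\ell)$. Average over these $k$ with weights $1/k$, whose sum is at least $\ell$. Using \eqref{datko} again,
\[
y_{Mj}\le C_0(1+\ell)+\frac{C_0^2}\ell(y_j+1+\ell)\le\tfrac12y_j+C .
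\]
Thus $y$ is bounded along the sequence $M^ij_0$, and then everywhere by \eqref{datko}. The estimate for the control follows from \eqref{myopic} and Lemma \ref{lem:ergodic}.

\smallskip
\noindent\textit{\textbf{Step 4} (Proof of (3)).} Take $j=1$ and $m_1=\pi_0$. By \eqref{etaas} and \eqref{etaL2}, almost surely $\eta_k\to0$ and $\sum\eta_k/k<\infty$. The function $U=I+\Phi$ is bounded on $\sK$, and \eqref{descent} gives
\[
U(m_{k+1})\le U(m_k)-\frac{\Gamma(m_k,F(\cE_k))}{k+1}+\frac{C\eta_k}k+\frac C{k^2}.
\]
By \eqref{gap}, we can apply \eqref{barbalat} to $x_k=|m_k-\pi_{F(\cE_k)}|^2$. Hence $\|\cE_k-\pi_{F(\cE_k)}\|\to0$, and every limit point belongs to $\cM_0$.
\end{proof}

Optimality was used only through \eqref{myopic}. That estimate holds with $1/n$ in place of $\eps_n$ for the following explicit rule.

\begin{corollary}[Self-fictitious-play without a potential]
Let Assumptions (A) hold and let $F$ be monotone. Then the control $\alpha_t=a_{F(\cE_t)}(Y_t)$ satisfies the conclusions of Theorem \ref{thm:nash}(2).
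\end{corollary}

\begin{remark}
The rate cannot be improved in general. If $F=0$, $L=|a|^2/2$ and $0\in A$, then the optimal path is Brownian and $\E\|\cE_t-m^*\|^2$ is of exact order $1/t$. For the classical weight $e^{-\rho t}$, part (1) gives an asymptotic error of at most $C\rho$.
\end{remark}

\section{Power Discounting and Interpolated Equilibria}\label{sec:power}

In \cite{CDDL}, the parameter $\lambda$ is introduced by modifying the players' costs. In the algorithm of \cite{AFL}, the ratio of two learning rates selects either the game or the control problem. Here the running cost is left unchanged, and $\lambda$ results from optimization.

We keep the setting and notation of Subsection \ref{subsec:power}. In particular, $w(t)=\min(1,t^{-\beta})$, $\lambda=1/\beta$, and $\alpha$ is optimal. Constants may depend on $\beta$ unless we say otherwise.

\subsection{Identification of the limits}

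Set
\[
\bar v=\limsup_{t\to\infty}\ \sup_{x,\mu}\ (\beta-1)t^{\beta-1}V(t,x,\mu).
\]
To bound $\bar v$, start from $(t,x,\mu)$ and use a feedback $a$ on $[t,2t)$ and a feedback $a'$ afterwards. Write $a^r=a$ for $r<2$ and $a^r=a'$ for $r\ge2$, and put $\mu_r=\frac1r(\mu+\int_1^r\mu^{a^s}\dd s)$.

Fix $r>1$ with $r\ne2$, and let $t\to\infty$. By the exponential mixing in Lemma \ref{lem:mixing}, the law of $Y_{rt}$ tends to $\mu^{a^r}$ in total variation and $\E\|\cE_{rt}-\mu_r\|\to0$, uniformly in $(x,\mu)$. Dominated convergence gives, again uniformly,
\begin{equation}\label{twophase}
(\beta-1)t^{\beta-1}V(t,x,\mu)\le(\beta-1)\int_1^\infty r^{-\beta}\la L(\cdot,a^r)+F(\mu_r),\mu^{a^r}\ra\,\dd r+o(1).
\end{equation}
If $a=a'$ is socially optimal, then $\|\mu_r-\mu^a\|\le C/r$. Therefore
\begin{equation}\label{vbar}
\bar v\le\min S+C(1-\lambda),\qquad\text{with $C$ independent of $\beta$.}
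\end{equation}

Let $\Omega_{\rm sl}$ be the event that $\cE$ is \emph{slowly varying}, meaning that $\|\cE_{rt}-\cE_t\|\to0$ as $t\to\infty$ for every $r>1$. It contains the event that $\cE_t$ converges. Since $\cE_t$ is Lipschitz in $\log t$, the convergence is locally uniform in $r$.

\begin{proposition}\label{prop:identification}
Let $F$ be any coupling satisfying Assumptions (A). Almost surely on $\Omega_{\rm sl}$, every limit point $m$ of $\cE_t$ satisfies $m\in\cM_\lambda$ and $S(m)\le\bar v$.
\end{proposition}

\begin{proof}
\textit{\textbf{Step 1} (Forward averages).} If $\xi$ is bounded and $\bar\xi_t=\frac1t\int_0^t\xi_s\dd s$, integration by parts gives
\begin{equation}\label{parts}
\cA_\gamma[\xi](t)=(\gamma+1)\cA_\gamma[\bar\xi](t)-\gamma\bar\xi_t .
\end{equation}
On $\Omega_{\rm sl}$, dominated convergence thus yields $\cA_\gamma[\delta_Y](t)-\cE_t\to0$. Let $B(m)$ be bounded linear maps from $H^{-\sigma}$ to a Hilbert space, Lipschitz in $m$. Replacing $B(\cE_{rt})$ by $B(\cE_t)$, we obtain on $\Omega_{\rm sl}$
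\begin{equation}\label{forward}
\cA_\gamma[B(\cE)\delta_Y](t)-B(\cE_t)\cE_t\longrightarrow0 .
\end{equation}

\noindent\textit{\textbf{Step 2} (The equilibrium condition).} Taking $B(m)=DF(m)^*$ gives $Q_t-\lambda DF(\cE_t)^*\cE_t\to0$. Apply \eqref{hunt} to the norm of this difference at $t_k$. Almost surely on $\Omega_{\rm sl}$,
\[
\|g_k-F_\lambda(\cE_{t_k})\|_\sigma\to0 .
\]
Every limit point $m$ is a limit of $\cE_{t_k}$ along some subsequence of indices $k$. Along it, slow variation and Proposition \ref{prop:maximum} give $m_l\to m$ and $\pi_{g_l}\to\pi_{F_\lambda(m)}$, uniformly for $k\le l\le2k$. Pass to the limit in
\[
4m_{2k}-m_k=\frac1{k^2}\sum_{l=k}^{2k-1}(2l+1)\pi_{g_l}.
\]
We obtain $3m=3\pi_{F_\lambda(m)}$.

\smallskip
\noindent\textit{\textbf{Step 3} (The social cost).} Put $\gamma=\beta-1$. By Lemma \ref{lem:dpp},
\[
\gamma t_k^\gamma V(t_k,Y_{t_k},\cE_{t_k})=\E_k\,\cA_\gamma[L(Y,\alpha)+F(Y,\cE)](t_k).
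\]
Fix $g$ in a countable dense subset of $C(\T)$. Integrating \eqref{verification} against $s^{-\beta}$ gives
\[
\E_k\,\cA_\gamma[L(Y,\alpha)+g(Y)](t_k)\ge\Lambda(g)-C_g/t_k .
\]
Use \eqref{forward} with $B(m)=\la F(m)-g,\cdot\ra$, and then \eqref{hunt}. Almost surely on $\Omega_{\rm sl}$,
\[
\E_k\,\cA_\gamma[F(Y,\cE)-g(Y)](t_k)=\bar F(\cE_{t_k})-\la g,\cE_{t_k}\ra+o(1).
\]
Thus $\bar v\ge\Lambda(g)-\la g,m\ra+\bar F(m)$ for every limit point $m$. The supremum over $g$ gives $\bar v\ge S(m)$.
\end{proof}

\subsection{Potential couplings}

It remains to prove slow variation. The pair $(m_k,g_k)$ solves a forward--backward system, because $m_k$ averages the past and $g_k$ forecasts the future. We construct a bounded Lyapunov function for this pair. It is modeled on the use of the Hamiltonian and of symmetry in deterministic turnpike theory \cite{CS,MS}. Here concavity of $\Lambda$ gives the martingale part of $g_k$ the right sign.

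\begin{theorem}[The $1/\beta$ law]\label{thm:potential}
Let Assumptions (A) hold and let $F$ be potential. Let $\beta>1$, and let $\alpha$ be optimal for $w(t)=\min(1,t^{-\beta})$. Then, almost surely,
\[
\dist(\cE_t,\cM_{1/\beta})\longrightarrow0,
\]
and every limit point $m$ of $\cE_t$ satisfies
\[
S(m)\le\min S+C(1-1/\beta),
\]
with $C$ independent of $\beta$. If $F_{1/\beta}$ is monotone, then $\cE_t$ converges almost surely to the unique element of $\cM_{1/\beta}$.
\end{theorem}

\begin{proof}
\textit{\textbf{Step 1} (The backward equation).} Let $G_t=F(\cE_t)+Q_t$, so that $g_k=\E_kG_{t_k}$ and $\|\dot G_t\|_\sigma\le C/t$. For $\xi\in\sP-\sP$, equations \eqref{Qdot} and \eqref{symmetry} give
\begin{align*}
t\la\dot G_t,\xi\ra&=\la DF(\cE_t)(\delta_{Y_t}-\cE_t),\xi\ra+\beta\la Q_t,\xi\ra-\la DF(\cE_t)\xi,\delta_{Y_t}\ra\\
&=\beta\la Q_t,\xi\ra-\la DF(\cE_t)\xi,\cE_t\ra\\
&=\beta\la G_t-F_\lambda(\cE_t),\xi\ra .
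\end{align*}
Take $\xi=\xi_k:=\pi_{g_k}-m_k$, which is $\fF_{t_k}$-measurable. Integrate over $[t_k,t_{k+1}]$ and condition on $\fF_{t_k}$ to obtain
\begin{equation}\label{backward}
\E_k\la g_{k+1}-g_k,\xi_k\ra=\beta\tau_k\la g_k-F_\lambda(\cE_{t_k}),\xi_k\ra+O(k^{-2}).
\end{equation}

\noindent\textit{\textbf{Step 2} (The Lyapunov function).} The function $\Phi_\lambda=(1-\lambda)\Phi+\lambda\bar F$ is a potential for $F_\lambda$. Define the uniformly bounded sequence
\[
\mathcal H_k=\Lambda(g_k)-\la g_k,m_k\ra+\beta\Phi_\lambda(m_k)+(\beta-1)I(m_k).
\]
By \eqref{shadow}, $m_{k+1}=m_k+\tau_k\xi_k$ and $\pi_{g_k}-m_{k+1}=(1-\tau_k)\xi_k$. The first inequality in \eqref{smooth} gives
\[
\Lambda(g_{k+1})-\la g_{k+1},m_{k+1}\ra\le\Lambda(g_k)-\la g_k,m_k\ra-\tau_k\la g_k,\xi_k\ra+(1-\tau_k)\la g_{k+1}-g_k,\xi_k\ra .
\]
Taylor's formula and \eqref{descent} give
\begin{align*}
\Phi_\lambda(m_{k+1})&=\Phi_\lambda(m_k)+\tau_k\la F_\lambda(m_k),\xi_k\ra+O(k^{-2}),\\
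I(m_{k+1})&\le I(m_k)-\tau_k\la g_k,\xi_k\ra-\tau_k\Gamma(m_k,g_k).
\end{align*}
Combine these three relations with \eqref{backward}. The total coefficient of $\tau_k\la g_k,\xi_k\ra$ is $-1+\beta-(\beta-1)=0$. Hence
\[
\E_k\mathcal H_{k+1}\le\mathcal H_k-(\beta-1)\tau_k\Gamma(m_k,g_k)+C\tau_k\|\cE_{t_k}-m_k\|+Ck^{-2}.
\]

\noindent\textit{\textbf{Step 3} (Conclusion).} By Proposition \ref{prop:maximum}, the last two terms have summable expectations. Since $\beta>1$, estimate \eqref{gap} implies $\sum_k\tau_k|\xi_k|^2<\infty$ almost surely. For fixed $r>1$ and $k\le n\le rk$,
\[
|m_n-m_k|^2\le\Big(\sum_{k\le l\le rk}\tau_l\Big)\Big(\sum_{l\ge k}\tau_l|\xi_l|^2\Big)\longrightarrow0\qquad(k\to\infty).
\]
With Proposition \ref{prop:maximum}, this shows that $\Omega_{\rm sl}$ has probability one. Proposition \ref{prop:identification} and \eqref{vbar} give the first two assertions. Uniqueness follows from Lemma \ref{lem:lyapunov} with $G=F_\lambda$.
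\end{proof}

For a symmetric kernel, $F_\lambda=(1+\lambda)F$. The agent then approaches the Nash equilibria of the game whose interaction is multiplied by $1+1/\beta$.

\subsection{Monotone couplings}

\begin{theorem}\label{thm:largebeta}
Let Assumptions (A) hold and let $F$ be monotone. There is $\beta_0\ge1$, depending on the data, such that the following holds for $\beta>\beta_0$. The set $\cM_{1/\beta}$ is a single point, and $\cE_t$ converges to it almost surely under every control that is optimal for $\min(1,t^{-\beta})$.
\end{theorem}

\begin{proof}
In this proof, constants do not depend on $\beta$. Choose $m^*\in\cM_\lambda$, and put
\[
p^*=\lambda DF(m^*)^*m^*,\qquad P=\limsup_k\|p_k-p^*\|_\sigma<\infty .
\]
The map $G=F+p^*$ is monotone, and $m^*=\pi_{G(m^*)}$. By Proposition \ref{prop:maximum}, $e_k=g_k-G(m_k)$ satisfies $\limsup\|e_k\|_\infty\le CP$ almost surely. Apply \eqref{lyapunov} to \eqref{shadow}. Since $\sum\tau_k=\infty$, we get $\limsup\Gamma_G(m_k)\le CP^2$. By \eqref{errorbound} and Lemma \ref{lem:ergodic},
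\begin{equation}\label{gain}
\limsup_t\big(\|\cE_t-m^*\|+\|\nu_t-m^*\|\big)\le CP .
\end{equation}
On the other hand,
\[
Q_t-p^*=\lambda\cA_\beta\big[(DF(\cE)-DF(m^*))^*\delta_Y\big](t)+\lambda DF(m^*)^*\big(\cA_\beta[\delta_Y-\nu](t)+\cA_\beta[\nu-m^*](t)\big).
\]
Here $\cA_\beta[\delta_Y-\nu](t)\to0$, by \eqref{parts} and Proposition \ref{prop:maximum}. So \eqref{hunt} and \eqref{gain} give
\[
P\le\limsup_t\|Q_t-p^*\|_\sigma\le C\lambda P .
\]
If $\beta>C$, then $P=0$, and $\cE_t\to m^*$ by \eqref{gain}. Since $m^*\in\cM_\lambda$ was arbitrary, it is unique.
\end{proof}

Theorem \ref{thm:nash}(2) uses one weight for all monotone couplings. No power weight gives convergence for all of them.

\begin{proposition}\label{prop:example}
Let $d=1$, $A=[-1,1]$, $L=a^2/2$, and
\[
F(x,m)=K\int\sin2\pi(x-y)\,m(\dd y).
\]
Then $F$ is monotone, and $\cM_\lambda$ consists of Lebesgue measure alone for every $\lambda\in[0,1]$. For every $\beta>1$ there is $K_\beta$ with the following property. If $K>K_\beta$ and $\alpha$ is optimal for $\min(1,t^{-\beta})$, then almost surely $\cE_t$ does not converge.
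\end{proposition}

\begin{proof}
Put $z(m)=\int e^{2\pi ix}m(\dd x)$. Then $\la F(m),\nu\ra=K\operatorname{Im}\big(z(\nu)\overline{z(m)}\big)$ is antisymmetric. Hence $F_\lambda=(1-\lambda)F$ is monotone and vanishes at Lebesgue measure, which is therefore the unique $\lambda$-equilibrium. Also $\bar F=0$, so $S=I\ge\Lambda(0)=0$.

The feedback $a_\vartheta(x)=-\sin(2\pi x-\vartheta)$ has invariant density proportional to $\exp\big(\cos(2\pi x-\vartheta)/(2\pi)\big)$. Thus $z(\mu^{a_\vartheta})=\varrho e^{i\vartheta}$ for an absolute constant $\varrho>0$. In \eqref{twophase}, take $a=a_\vartheta$ and $a'=a_{\vartheta-\pi/2}$. Then
\[
\la F(\mu_r),\mu^{a^r}\ra=\frac Kr\operatorname{Im}\big(z(\mu^{a^r})\overline{z(\mu)}\big)-\frac{K\varrho^2}r\mathbf 1_{\{r\ge2\}} .
\]
The first term changes sign when $\vartheta$ is increased by $\pi$. For each $\mu$, choose $\vartheta\in\{0,\pi\}$ so that its contribution to \eqref{twophase} is nonpositive. This gives
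\[
\bar v\le\tfrac12-K\varrho^2(1-1/\beta)2^{-\beta},
\]
which is negative for large $K$. Since $S\ge0$ and $\sP$ is compact, Proposition \ref{prop:identification} shows that $\Omega_{\rm sl}$ has probability zero.
\end{proof}

\section{Ergodic Mean-Field Control and the Weight \texorpdfstring{$1/t$}{1/t}}\label{sec:social}

At $\beta=1$ the weight is not integrable. In the spirit of Gale's good programs \cite{Ga}, we compare controls through their excess cost
\[
\mathcal J_T(\alpha)=\E\int_1^T\big[L(Y_t,\alpha_t)+F(Y_t,\cE_t)-\min S\big]\frac{\dd t}t .
\]

\begin{theorem}[Social optimum from one trajectory]\label{thm:social}
Let Assumptions (A) hold and let $F$ be potential. Then $\mathcal J_T(\alpha)\ge-C$ for all controls and all $T\ge1$, and $\sup_T\mathcal J_T<\infty$ for a socially optimal feedback. Every control with $\liminf_{T\to\infty}\mathcal J_T(\alpha)<\infty$ satisfies
\[
\dist(\cE_t,\argmin S)\longrightarrow0\qquad\text{almost surely.}
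\]
\end{theorem}

\begin{proof}
For a socially optimal feedback, exponential mixing shows that the expectation of the bracket is $O(t^{-1/2})$. So its excess cost is bounded. Now let $\alpha$ be arbitrary.

\smallskip
\noindent\textit{\textbf{Step 1} (Removing total derivatives).} Put $\ell_t=\frac1t\int_0^tL(Y_s,\alpha_s)\dd s$. Then
\[
L(Y_t,\alpha_t)+F(Y_t,\cE_t)=\ell_t+\bar F(\cE_t)+t\frac{\dd}{\dd t}\big(\ell_t+\Phi(\cE_t)\big).
\]
Since $\ell$ and $\Phi$ are bounded,
\begin{equation}\label{excess}
\mathcal J_T(\alpha)\ge-C+\E\int_1^T\big[\ell_t+\bar F(\cE_t)-\min S\big]\frac{\dd t}t .
\end{equation}

\noindent\textit{\textbf{Step 2} (A Lipschitz substitute for $I$).} Let $M-1$ be a Lipschitz constant of $\bar F$ for $\|\cdot\|$, and let $\mathscr G$ be the ball of radius $M$ in $H^\sigma$. Since $\Lambda(g)=\min_{\sK}(I+\la g,\cdot\ra)$, Sion's minimax theorem gives
\[
I_M(m):=\sup_{g\in\mathscr G}\{\Lambda(g)-\la g,m\ra\}=\min_{m'\in\sK}\{I(m')+M\|m'-m\|\}.
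\]
The Lipschitz function $\Theta=I_M+\bar F-\min S$ therefore satisfies
\[
\Theta(m)\ge\min_{m'\in\sK}\{S(m')-\min S+\|m'-m\|\}.
\]
It is nonnegative and can vanish only on $\argmin S$.

\smallskip
\noindent\textit{\textbf{Step 3} (A uniform verification inequality).} By \eqref{verification}, for $g\in\mathscr G$,
\[
\Lambda(g)-\la g,\cE_t\ra\le\ell_t+\frac Ct-\frac{\sqrt2}t\int_0^t\nabla u_g(Y_s)\cdot\dd W_s .
\]
The left side is Lipschitz in $g$ for the uniform norm. The martingale has quadratic variation at most $Ct$, so it is sub-Gaussian.

The set $\mathscr G$ is bounded in $C^{0,\varsigma}$ for some $\varsigma\in(0,1)$. For $\delta\le1$ it thus has a $\delta$-net in the uniform norm with at most $\exp(C\delta^{-d/\varsigma})$ elements \cite[Theorem 2.7.1]{VW}. The sub-Gaussian maximal inequality on this net gives
\[
\E[I_M(\cE_t)-\ell_t]\le C\big(\delta+t^{-1}+\delta^{-d/(2\varsigma)}t^{-1/2}\big).
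\]
With $\delta=t^{-\varsigma/(2d)}$, the right side is at most $Ct^{-c}$. Inserting this in \eqref{excess} yields
\[
\mathcal J_T(\alpha)\ge-C+\E\int_1^T\Theta(\cE_t)\frac{\dd t}t .
\]
This proves the lower bound. If $\liminf\mathcal J_T<\infty$, then $\int_1^\infty\Theta(\cE_t)\dd t/t<\infty$ almost surely. Since $\Theta(\cE_t)$ is Lipschitz in $\log t$, it tends to zero. Compactness of $\sP$ completes the proof.
\end{proof}

\begin{center}\textsc{Conclusion}\end{center}

Under Assumptions (A), the correspondence between time and population extends from distributions to incentives. An agent who optimizes against her own history reaches the Nash equilibrium of a monotone game under the weight $e^{-\sqrt t}$. In potential games, power weights make her pay the fraction $1/\beta$ of her externality, up to the stationary social optimum at $\beta=1$. We have not treated degenerate noise, unbounded state spaces or interaction through the dynamics. We also leave open whether $\cE_t$ converges to a single point when the equilibria form a continuum.

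\appendix
\section{Proofs of the Standard Lemmas}\label{app}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mixing}}]
Let $Z$ be the Girsanov density on $[0,1]$ with respect to the driftless law $\mathbb P^0$. Since $A$ is bounded, $\E^0Z^{-1}\le C$. Positivity of the heat kernel and Cauchy--Schwarz give, for Borel $B$,
\[
c\operatorname{Leb}(B)^2\le\mathbb P^0(Y_1\in B)^2\le C\,\mathbb P(Y_1\in B).
\]
One of $B$ and $B^c$ has measure at least $1/2$. Hence
\[
\mathbb P(Y_1\in B)-\mathbb P(Y_1'\in B)=1-\mathbb P(Y_1\in B^c)-\mathbb P(Y_1'\in B)\le\theta<1 .
\]
This proves \eqref{doeblin}. For a feedback, the Markov property then gives the invariant law and exponential convergence.

If $(P_t)$ is its semigroup, then $\chi=\int_0^\infty(P_t\phi-\la\phi,\mu^a\ra)\dd t$ solves the Poisson equation, and $\|\chi\|_\infty\le C\|\phi\|_\infty$. Elliptic regularity \cite[Chapter 9]{GT} gives $\|\chi\|_{W^{2,q}}\le C_q\|\phi\|_\infty$. A solution of the homogeneous equation is fixed by $P_1$, so it is constant by \eqref{doeblin}.

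Finally, $\widetilde\chi=\chi^{a,\phi}-\chi^{a',\phi}$ solves
\[
\Delta\widetilde\chi+a\cdot\nabla\widetilde\chi=\la\phi,\mu^a-\mu^{a'}\ra-\widetilde\phi,\qquad\widetilde\phi=(a-a')\cdot\nabla\chi^{a',\phi}.
\]
Integration against $\mu^a$ gives $\la\phi,\mu^a-\mu^{a'}\ra=\la\widetilde\phi,\mu^a\ra$. Thus $\widetilde\chi=\chi^{a,\widetilde\phi}$, and both Lipschitz estimates follow.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:ergodic}}]
Send $v\in C^1$ to $\chi^{a,L(\cdot,a)+g}$, where $a=\nabla_ph(\cdot,\nabla v)$. This map is continuous on $C^1$. Its range is bounded in $W^{2,q}$ for $q>d$, hence relatively compact. Schauder's theorem gives a solution.

Let $(\Lambda,u)$ and $(\Lambda',u')$ be solutions for $g$ and $g'$. Then
\[
\Delta(u-u')+\bar a\cdot\nabla(u-u')=\Lambda-\Lambda'-(g-g'),
\]
where $\bar a=\int_0^1\nabla_ph(\cdot,r\nabla u+(1-r)\nabla u')\dd r$ is a feedback. Thus $\Lambda-\Lambda'=\la g-g',\mu^{\bar a}\ra$ and $u-u'=\chi^{\bar a,g-g'}$. Uniqueness and the estimates follow from Lemma \ref{lem:mixing}.
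\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:dpp}}]
For existence we use the compactness method of \cite{ENJ}. Give the space of measurable $A$-valued functions the weak $L^2_{\rm loc}$ topology, for which it is compact and metrizable. Along a minimizing sequence, the laws of $(Y,W,\alpha)$ are tight. Under any limit law, \eqref{sde} holds and $W$ is a Brownian motion for the joint filtration. The cost is lower semicontinuous, because $L$ is convex in $a$ and $w$ is integrable.

Now replace $\alpha_t$ by a progressive version of $\E[\alpha_t\mid\fF_t]$. By L\'evy's characterization, \eqref{sde} still holds for the same $Y$ and a new Brownian motion. By Jensen's inequality, the cost does not increase. This control is optimal.

Next, express a control starting at time $t$ as a functional of the increments $(Y_s-Y_t)_{s\ge t}$. The law of these increments does not depend on $(x,\mu)$. The cost is therefore uniformly continuous in $(x,\mu)$, with a modulus independent of the control. So $V$ is continuous. Moreover, for each $\delta>0$, the compact set $\T\times\sP$ has a finite Borel partition on each cell of which a single control is $\delta$-optimal. Pasting these controls at time $t'$ gives the inequality $\le$ in \eqref{dpp}.

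Conversely, the conditional law of a controlled process given $\fF_{t'}$ is almost surely the law generated by the continuation of its control \cite[Section 6.1]{SV}. Its conditional cost is therefore at least $V(t',Y_{t'},\cE_{t'})$, which gives the inequality $\ge$. Both arguments also apply from time $0$. For an optimal control, the nonnegative excess of the conditional cost over $V$ has expectation zero, so it vanishes almost surely.
\end{proof}

\end{document}
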